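# A Short Proof of the Schema Theorem for Genetic Programming with One-point Crossover and Point Mutation

Claude

*Autonomous unpublished manuscript*

**Keywords:** genetic programming, schema theorem, one-point crossover

## Abstract

We give a short, self-contained proof of Poli and Langdon's schema theorem for generational Genetic Programming (GP) with roulette-wheel selection, one-point crossover and point mutation. The proof takes a single offspring and asks which parents supplied its defining nodes. The crossover part of the bound then appears as a sum of three elementary probabilities. Neither the original analysis of disruption nor the later exact schema theory is needed. We obtain the full inequality, including its term for parents of different shapes.

## 1 Introduction

Genetic Programming evolves a population of program trees by selection, crossover and mutation [2]. A basic question is how many programs in the next generation can be expected to match a given template, or schema. Holland's schema theorem [1] gives a lower bound for genetic algorithms (GAs), and Poli and Langdon [6, Theorem 6] obtained its counterpart for GP with one-point crossover and point mutation.

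Their proof follows an instance of the schema forwards and subtracts the probabilities of the ways in which it can be lost. Later work computes the effect of crossover exactly, at the price of auxiliary schemata and sums over shapes. Both calculations can be avoided. When the original bound is expanded, its crossover part has three non-negative terms, and each can be read off from the way a single offspring is made.

We review the earlier arguments in Section 2, and define schemata and the operators in Sections 3 and 4. Section 5 contains the whole proof, which uses no cited result. Section 6 compares it with its predecessors, and Section 7 concludes.

## 2 Previous Work on Schema Theorems

We know of two approaches to bounds of this kind. White [9] surveys the wider subject.

### 2.1 Arguments based on disruption

For GAs, Holland [1] bounds the probability that crossover destroys an instance of a schema. A refinement, described by Whitley [10], exempts matings between two instances. It relies on the fact that such matings produce only instances, a property Radcliffe calls *respect* [7].

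Poli and Langdon [6] extend this approach to trees. The mate of an instance may be another instance, a non-instance of the same shape, or a program of a different shape. Respect disposes of the first case. The other two give two disruption events, whose probabilities are treated separately and then subtracted. The argument is elementary, but it leaves open which of the two offspring is being followed, and the choice matters (Section 6.1).

### 2.2 Exact schema theorems

Stephens and Waelbroeck [8] compute the effect of one-point crossover on strings exactly. They fix the crossover point and multiply the probabilities of selecting the two parts of the schema. Wright [11, Corollaries 8.4 and 8.5] recovers Holland's crossover bound from such a formula by keeping the crossover masks that do not split the schema.

Poli [4, 5] obtains exact formulae for trees by introducing *hyperschemata*, which describe the admissible upper and lower parts of parents of any shape. Restricting both parents to the shape of the schema gives his lower bound "with schema creation correction" (see also [3]).

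The idea of fixing the crossover point first comes from this line of work. Up to conventions about crossover points, Equation 2 below is a weakened form of Poli's lower bound. Our observation is that this weakened form can be seen directly, and that one exchange of the parents completes it to the full theorem of [6].

## 3 Definition of Schema for GP

The notions in this section and the next are those of [6]. A *program* is a finite ordered rooted tree labelled with functions and terminals of the appropriate arities. Its *shape* is the unlabelled tree.

**Definition 1 (Schema).** *A* schema *$H$ is a program in which any number of labels have been replaced by the wildcard* `=`*. The remaining nodes are its* defining nodes*. We write $h\in H$ if the program $h$ has the shape of $H$ and agrees with $H$ at every defining node. The set of all programs with the shape of $H$ is denoted by $G(H)$.*

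**Definition 2 (Order, Length and Defining Length).** *$\mathcal O(H)$ is the number of defining nodes of $H$, and $N(H)$ is the number of all its nodes. The* defining fragment *is the smallest connected part of the tree containing the defining nodes, and $\mathcal L(H)$ is the number of its links.*

From now on $H$ is fixed, and we write
$$G=G(H),\qquad \lambda=\frac{\mathcal L(H)}{N(H)-1}.$$
Thus $\lambda$ is the fraction of the links of $H$ that lie in the defining fragment. We put $\lambda=0$ if $N(H)=1$.

## 4 Point Mutation and One-Point Crossover in GP

*Point mutation* relabels each node independently with probability $p_m$, preserving its arity.

A link is *common* to two programs if they have equal arities at every node on the path from the root to the upper end of that link. *One-point crossover* of $X$ and $Y$ picks a common link uniformly at random and exchanges the subtrees below it. Let $Z$ be the offspring that keeps the root of $X$, and let $Z'$ be the other. If there is no common link, then $Z=X$ and $Z'=Y$.

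We fix the population at generation $t$. It has $M$ members, with non-negative fitnesses of mean $\bar f(t)>0$. Each of the $M$ members of generation $t+1$ is distributed as the result of the following steps:

1. Draw $X$ and $Y$ independently from the population, with probabilities proportional to fitness.
2. With probability $p_c$ take their offspring $Z$, and otherwise take $X$.
3. Apply point mutation.

The new members need not be independent of one another. Since crossover treats the parents alike, $(X,Y,Z)$ and $(Y,X,Z')$ have the same distribution. The description therefore applies whether one offspring or both are kept.¹

**Definition 3 (Fragility of the Shape).** *For a crossover of $X$ and $Y$, let*
$$p_{\rm diff}(t)=\Pr\{Z\notin H\text{ and }Z'\notin H\mid X\in H,\ Y\notin G\},$$
*with the value $0$ if the condition has probability zero.*

The wording of [6] also allows $p_{\rm diff}(t)$ to be read as the probability that one nominated offspring fails to match $H$. That probability is at least the one above, and increasing $p_{\rm diff}(t)$ only weakens the theorem. So Definition 3 gives the strongest version, which implies the others.

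¹ It also covers a mating pool filled by independent roulette-wheel spins and paired at random. If a position in the pool can be paired with itself, that crossover is a copy. This amounts to lowering $p_c$, which can only raise the bound in Theorem 4.

## 5 GP Schema Theorem

### 5.1 Effect of Fitness Proportionate Selection

For a set $S$ of programs, let $m(S,t)$ be the number of members of the population in $S$ and $f(S,t)$ their mean fitness (zero if there are none). Each parent lies in $H$ with probability $a$ and in $G$ with probability $g$, where
$$a=\frac{m(H,t)f(H,t)}{M\bar f(t)},\qquad g=\frac{m(G,t)f(G,t)}{M\bar f(t)}.\tag{1}$$

### 5.2 Effect of One-point Crossover

Two parents in $G$ are cut at each of their links with probability $1/(N(H)-1)$, whatever their labels. Their offspring $Z$ is in $G$, and *it is in $H$ as soon as every parent that supplies a defining node is in $H$*.

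Fix a link. If it is outside the defining fragment, then the fragment, being connected, lies on one side of it. It suffices that the parent supplying that side be in $H$ and the other in $G$, which has probability $ag$. If the link is inside the fragment, it suffices that both parents be in $H$, which has probability $a^2$. Averaging over the links gives
$$\Pr\{Z\in H,\ \text{both parents in }G\}\ \ge\ (1-\lambda)\,ag+\lambda\,a^2.\tag{2}$$
(If $N(H)=1$, then $Z=X$ for such parents, and both sides equal $ag$.)

By Definition 3, the event that $X\in H$, $Y\notin G$ and at least one of $Z,Z'$ is in $H$ has probability $(1-p_{\rm diff}(t))\,a(1-g)$. We apply the union bound and then exchange the parents in the second term:
$$\begin{aligned}
(1-p_{\rm diff}(t))\,a(1-g)
&\le \Pr\{X\in H,\,Y\notin G,\,Z\in H\}+\Pr\{X\in H,\,Y\notin G,\,Z'\in H\}\\
&= \Pr\{Z\in H,\ \text{one parent in }H\text{ and the other outside }G\}.
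\end{aligned}\tag{3}$$

This last event is disjoint from the one in Equation 2, so
$$\Pr\{Z\in H\}\ \ge\ \underbrace{(1-\lambda)\,ag}_{\text{fragment uncut}}+\underbrace{\lambda\,a^2}_{\text{fragment cut}}+\underbrace{(1-p_{\rm diff}(t))\,a(1-g)}_{\text{different shapes}}\ =\ a(1-\delta),\tag{4}$$
where $\delta=p_{\rm diff}(t)(1-g)+\lambda(g-a)$.

### 5.3 Effect of Point Mutation

Mutation preserves shapes. A program in $H$ therefore stays in $H$ if none of its defining nodes is relabelled, which has probability $(1-p_m)^{\mathcal O(H)}$.

### 5.4 Theorem

By Equation 4, a new program is in $H$ before mutation with probability at least $(1-p_c)a+p_c\,a(1-\delta)=a(1-p_c\delta)$. Summing over the $M$ new programs gives
$$E[m(H,t+1)]\ \ge\ Ma\,(1-p_m)^{\mathcal O(H)}(1-p_c\delta).$$
Substituting Equation 1 completes the proof of the following result.

**Theorem 4 (GP Schema Theorem of Poli and Langdon).** *For the generational GP of Section 4 and every schema $H$,*
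$$\begin{aligned}
E[m(H,t+1)]\ \ge\ & m(H,t)\,\frac{f(H,t)}{\bar f(t)}\,(1-p_m)^{\mathcal O(H)}\,
\Bigg\{1-p_c\Bigg[p_{\rm diff}(t)\left(1-\frac{m(G(H),t)f(G(H),t)}{M\bar f(t)}\right)\\
&\qquad+\frac{\mathcal L(H)}{N(H)-1}\cdot\frac{m(G(H),t)f(G(H),t)-m(H,t)f(H,t)}{M\bar f(t)}\Bigg]\Bigg\}.
\end{aligned}$$

## 6 Discussion

### 6.1 Comparison with the disruption argument

The central step in [6] says that, for parents of the same shape, an instance $h$ can be disrupted only by a cut inside the defining fragment. This needs care. Take $H=$ `(= = y)`, $h=$ `(+ x y)` and the mate `(+ x x)`. The defining fragment has no links. Yet a cut at the second link leaves the offspring with the root of $h$ outside $H$, and a cut at the first link leaves the other offspring outside $H$.

So the step fails for either fixed choice of offspring. It is correct if both offspring are counted, or if the one followed depends on the cut. A complete forward proof must then relate the surviving instances to the members of the new generation without counting any member twice.

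Section 5 starts from a member of the new generation, so this bookkeeping does not arise. For parents of the same shape, the italicised sentence in Section 5.2 replaces the disruption event, its conditional probability, the class of mates in $G\setminus H$ and the separate appeal to respect. The difference $g-a$ appears only when Equation 4 is rearranged. Selection and mutation are handled as in [6].

### 6.2 Comparison with the exact theory

To reach Theorem 4 through the exact theory, one defines upper and lower auxiliary schemata for each crossover point, proves the exact formula, restricts it to the shape $G$, and bounds the resulting factors. That yields Equation 2, and the term in $p_{\rm diff}(t)$ must still be recovered from the other shapes. Section 5.2 obtains Equation 2 using only the sets $H$ and $G$. The exact theory gives more information, but Theorem 4 does not need it.

### 6.3 Interpretation

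The proof also exhibits a case of equality. Suppose that $p_m=0$, that $\mathcal O(H)\ge1$, and that every member of the population is in $G$ and agrees with $H$ at all of its defining nodes or at none. Then $g=1$. By minimality, each link of the defining fragment has defining nodes on both sides. The sufficient conditions used for Equation 2 are therefore also necessary, and Theorem 4 holds with equality.

Fitness enters only through Equation 1. The bound $Ma(1-p_m)^{\mathcal O(H)}(1-p_c\delta)$ thus holds whenever the two parents are drawn independently from the same distribution, with $a$, $g$ and $p_{\rm diff}(t)$ computed from that distribution.

## 7 Conclusions

We have proved the schema theorem for generational GP with roulette-wheel selection, one-point crossover and point mutation, with the same bound as in [6]. Its crossover term is the sum of three contributions to the probability that one offspring matches the schema. One instance supplies the whole defining fragment, or two instances supply it together, or an instance mated with a program of another shape still produces a match. Adding these contributions takes the place of both the disruption analysis and the exact calculation.
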